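# The Exact Reach of Active Learning via Perfect Selective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active learning can be reduced to a static problem: scan the unlabeled examples and request a label whenever a perfect selective classifier abstains. We determine how much of active learning this reduction recovers for linear classifiers when the unlabeled data may first be reweighted, filtered and ordered in the best label-independent way. Consider the distributions under which *some* learner has a target-independent exponential speedup with polynomially many unlabeled examples. Up to an arbitrarily small change in the exponent, the worst-case label complexity of the reduction over these distributions is logarithmic on the line, $\varepsilon^{-1/3}$ in the plane, and $1/\varepsilon$ in every higher dimension. Thus, in the plane every exponential speedup yields a cubic speedup for the CAL algorithm, and nothing better can be guaranteed. In three dimensions an exponential speedup can be invisible to coverage bounds and to the disagreement coefficient, even after a change of measure.

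**Keywords:** active learning, selective classification, perfect classification, linear classifiers, reweighting, disagreement coefficient, line arrangements

## 1. Introduction and Related Work

An *active learner* saves labels in two ways. It skips examples whose labels it can already infer, and it uses the labels seen so far to decide where to look next. The CAL algorithm (Cohn et al., 1994) does only the former. In this paper we measure what is lost by giving up the latter.

El-Yaniv and Wiener (2012) observed that CAL requests a label exactly when an optimal *perfect selective classifier* abstains. This turns a dynamic learning problem into the static problem of bounding a rejection rate. They used this reduction to obtain a target-independent exponential speedup for linear classifiers under Gaussian mixtures. Wiener et al. (2015) tightened the analysis. It is now known that exponential speedup of CAL, a fast rejection rate, and polylogarithmic growth of the disagreement coefficient (Hanneke, 2007) are equivalent. Gelbhart and El-Yaniv (2019) extended the equivalence to the agnostic setting.

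These equivalences concern disagreement-based algorithms running on the given distribution, and other algorithms can do much better. Building on an example of Dasgupta (2005), Gonen et al. (2013) gave distributions on which CAL needs $\Omega(1/\varepsilon)$ labels although $\mathrm{polylog}(1/\varepsilon)$ suffice. In that example the informative points are merely rare. A learner can recognize them without any labels and move them to the front of the stream.

Such label-independent preparation can be very powerful. In linear regression, label-independent sampling attains the optimal label complexity (Chen and Price, 2019). It is therefore natural to hope for a converse of the reduction: perhaps every exponential speedup for linear classifiers is perfect selective classification under a well-chosen reweighting of the data. The closest question we know of concerns mistakes rather than label requests, namely the comparison of best-order and self-directed online learning (Ben-David et al., 1997). Lower bounds that hold for all active learners, such as those of Diakonikolas et al. (2024), do not address it.

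We settle the question in every dimension. We call any label-independent selection and ordering of unlabeled examples a *static design*. Table 1 summarizes the results.

| Dimension | Achievable by a static design | Unavoidable for some distribution |
|---|---|---|
| $d=1$ | $O(\log(1/\varepsilon))$ (known) | $\Omega(\log(1/\varepsilon))$ (known) |
| $d=2$ | $O(\varepsilon^{-1/3-\gamma})$ (Theorem 6) | $\Omega(\varepsilon^{-1/3+\gamma})$ (Theorem 13) |
| $d\ge3$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ (passive learning) | $\Omega(\varepsilon^{-1+\gamma})$ (Theorem 16) |

*Table 1: Label complexity of CAL under the best static design, over distributions that are actively learnable at exponential rate. Here $\gamma>0$ is arbitrary.*

In Section 3 we convert an arbitrary active learner in the plane into a static design. The exponent $1/3$ comes from the complexity of many cells in an arrangement of lines. Section 4 assembles hard distributions from finite pieces. In Section 5 we show that $1/3$ is optimal, and that in three dimensions a constant number of slightly bent segments defeat every design. Section 6 draws the consequence for the disagreement coefficient.

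## 2. Active Learning, Perfect Selective Classification and Static Designs

The hypothesis class consists of all linear classifiers in $\mathbb R^d$, where $h_w(x)=+1$ iff $\langle w,(x,1)\rangle\ge0$ and $w\in\mathbb R^{d+1}$. The dimension is fixed, and labels are given by an unknown target in the class. The *distance* between two hypotheses under a distribution $P$ is the probability that they disagree. The *error* of a hypothesis is its distance from the target.

On a finite set of points, any hypothesis can be perturbed without changing its labels so that no point lies on its boundary. We do this freely. We also use the fact that $n$ collinear points can be labeled with $O(\log n)$ requests by binary search.

### 2.1 Active Learning

We say that $P$ is *actively learnable at exponential rate* if there is a learner that, given $\varepsilon$,

- draws $\mathrm{poly}(1/\varepsilon)$ unlabeled examples,
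- adaptively requests at most $\mathrm{polylog}(1/\varepsilon)$ of their labels, and
- for every target, has error at most $\varepsilon$ with probability at least $3/4$.

The learner may know $P$. We assume throughout that the events we consider are measurable.

A *query tree* is a binary decision tree whose internal nodes request labels of points. Each hypothesis reaches one leaf. Once its sample and random bits are fixed, an active learner is a query tree.

### 2.2 The CAL Algorithm and Perfect Selective Classification

For a set $\mathcal G$ of hypotheses, $DIS(\mathcal G)$ is the set of points on which two members of $\mathcal G$ disagree. The *version space* is the set of hypotheses consistent with the labels seen so far. A selective classifier that never errs must reject the disagreement set of the version space, and need reject nothing else (El-Yaniv and Wiener, 2010). CAL scans a list of points and requests the label of each point rejected in this way. At the end it knows every label in the list.

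### 2.3 Static Designs

**Definition 1 (Static design)** *A static design receives $P$ and $\varepsilon$, draws unlabeled examples, and outputs a finite list of them without seeing any label.*

- *It is **polynomial** if it draws $\mathrm{poly}(1/\varepsilon)$ examples.*
- *It is **accurate** if, for every target, with probability at least $9/10$ all hypotheses that agree with the target on the list have error at most $\varepsilon$.*
- *Its **cost** is the supremum, over targets, of the expected number of labels that CAL requests on the list.*

The reduction of El-Yaniv and Wiener (2012) is the design that lists $O(\varepsilon^{-1}\log(1/\varepsilon))$ examples in their order of arrival. Sampling from a reweighted pool and ordering a pool by geometric criteria are also designs.

On the line no preparation is needed. At most four labels in a sample are not implied by the others. By exchangeability the $i$th label is requested with probability at most $4/i$, so the cost is $O(\log(1/\varepsilon))$.

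## 3. From an Arbitrary Active Learner to a Static Design

In this section $d=2$, so $n\ge2$ points have at most $n^2$ labelings. A finite set of points cuts the parameter space $\mathbb R^3$ into open polyhedral cones, one for each labeling, which we call its *cells*. A *corner* of such a cone is an extreme ray of its closure. We first make the guarantee of a learner hold for all targets simultaneously.

**Lemma 2** *Suppose a learner draws $m$ examples, requests at most $L$ labels, and for every target has error at most $\alpha$ with probability at least $3/4$. Concatenate the query trees of $R=O(\log(m/\delta))$ independent runs. With probability at least $1-\delta$, any two hypotheses that reach the same leaf are at distance at most $2\alpha$.*

**Proof** Fix two hypotheses at distance more than $2\alpha$. If they reach the same leaf in one run, the output of that run fails for one of them. Hence a run separates them with probability at least $1/2$.

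Which of $2R$ given runs separate a pair is determined by the labels of the pair on $2Rm$ points, so there are at most $(2Rm)^4$ patterns. We apply the double-sampling bound of Blumer et al. (1989) with runs in place of examples. For $R\ge16$, the probability that some such pair is separated by none of $R$ runs is at most $2(2Rm)^42^{-R/4}$. ■

**Lemma 3** *Let $\Pi\subseteq\mathbb R^3$ be an open polyhedral cone with $\nu$ corners. If any two hypotheses in $\Pi$ disagree on at most $\Delta$ points of a finite set $S$, then $|DIS(\Pi)\cap S|\le\max\{\nu,4\}\,\Delta$.*

**Proof** If the closure of $\Pi$ contains no line, it is generated by its corners. Otherwise it is a wedge, a halfspace or $\mathbb R^3$, and four vectors generate it.

If $x\in DIS(\Pi)$, then $\langle w,(x,1)\rangle$ is positive at one generator and negative at another. Move the generators slightly into $\Pi$, keeping their nonzero signs on $S$. At every point of $DIS(\Pi)\cap S$, the first of the resulting hypotheses disagrees with one of the others. ■

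**Theorem 4 (Clarkson et al., 1990)** *Any $G$ cells in an arrangement of $n$ lines in the plane have $O(n^{2/3}G^{2/3}+n)$ vertices and edges in total.*

The same bound holds for the corners of $G$ cells of an $n$-point set. To see this, intersect the cells with the two planes $\langle e,w\rangle=\pm1$ for a generic $e$. Let $I$ be the total number of corners of the cells that have more than $A$ corners each. There are at most $I/A$ such cells, so $I=O(n^{2/3}(I/A)^{2/3}+n)$, which gives

$$I=O(n^2/A^2+n).\tag{1}$$

The next lemma extracts from a query tree a small set of points that breaks up all the large cells at once.

**Lemma 5** *Let $S$ be a set of $n\ge2$ points and let $A\ge1$. Consider a query tree of depth $D\ge1$ such that any two hypotheses reaching the same leaf disagree on at most $\Delta$ points of $S$. Then there is a set $K$ of points queried by the tree, with*

$$|K|=O\big(D\,(n^2/A^3+n/A)\big),$$

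*and an ordering of $S$ with the following property. For every target, once the labels of $K$ are known, CAL requests $O((A+D)\log^2n+D\Delta\log n)$ labels in $S$.*

**Proof** Choose $S=S_0\supset S_1\supset\dots\supset S_l=\emptyset$ with $|S_{i+1}|\le|S_i|/2$, such that two hypotheses agreeing on $S_{i+1}$ disagree on $O(\log n)$ points of $S_i$. A random half has this property with positive probability, by a union bound over at most $n^4$ pairs of labelings. Order $S$ so that every $S_i$ is a prefix.

For a node $v$, let $V_v$ be the open cone defined by the answers leading to $v$. Say that $v$ is *heavy* for a cell $c$ of $S_{i+1}$ if $V_v$ contains more than $A$ corners of $c$. Let $K$ consist of the points queried at internal nodes that are heavy for some $i$ and some $c$.

Cones at the same depth are disjoint. Hence a cell with $\nu$ corners has at most $D\nu/A$ heavy internal nodes, and none if $\nu\le A$. Summing (1) over the geometrically decreasing sets $S_i$ gives the bound on $|K|$.

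Now fix a target and an index $i$, and let $c$ be the target's cell of $S_{i+1}$. Let $v$ be the first node on the target's path that is a leaf or is not heavy for $c$. All points queried above $v$ belong to $K$. So CAL can request a point of $S_i\setminus S_{i+1}$ only if it lies in $DIS(c\cap V_v)$. There are two cases.

If $v$ is a leaf, then $V_v$ has at most $D$ corners, and Lemma 3 bounds the number of these points by $O(D\Delta)$.

Otherwise, consider the corners of $c\cap V_v$. Those inside $V_v$ are corners of $c$, so there are at most $A$ of them. Every other corner lies on one of the at most $D$ planes bounding $V_v$, and each such plane contains at most two corners. Hypotheses in $c$ disagree on $O(\log n)$ points of $S_i$, so Lemma 3 gives $O((A+D)\log n)$ requests.

Summing over $i$ completes the proof. ■

The labels of $K$ must also be paid for. When $A$ is somewhat larger than $n^{1/3}$, however, $K$ is much smaller than $S$, and we can recurse.

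**Theorem 6** *Let $P$ be a distribution on $\mathbb R^2$ that is actively learnable at exponential rate. For every $\gamma>0$ there is an accurate polynomial design of cost $O(\varepsilon^{-1/3-\gamma})$.*

**Proof** We may assume $\gamma\le1/3$. Put $T=\lfloor1/\gamma\rfloor+1$ and $\delta=1/(40T)$. Draw a sample $U_0$ of size $m_0=n=O(\varepsilon^{-1}\log(1/\varepsilon))$, large enough that with probability at least $19/20$ all hypotheses consistent with it have error at most $\varepsilon$.

For $j=0,\dots,T-1$, apply Lemma 2 with $\alpha=1/m_j$. This gives a tree $\mathcal T_j$ that queries a fresh sample $U_{j+1}$, whose size $m_{j+1}$ we may take to be at least $m_j$. Since $T$ is a constant, all the $m_j$ are polynomial in $1/\varepsilon$, and all the depths are at most $D=\mathrm{polylog}(1/\varepsilon)$.

By the relative VC inequality (Bousquet et al., 2004), with probability at least $1-\delta$ all pairs at distance at most $2/m_j$ disagree on $O(\log(m_j/\delta))$ points of $U_j$. Thus, with probability at least $19/20$, every $\mathcal T_j$ satisfies the hypothesis of Lemma 5 for $U_j$, with $\Delta=O(\log(1/\varepsilon))$. This can be checked without labels. If it fails, the design outputs the empty list.

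Set $A=n^{1/3+\gamma/2}$ and $K_0=U_0$. Given $K_j\subseteq U_j$, Lemma 5 yields an ordering of $K_j$ and a set $K_{j+1}\subseteq U_{j+1}$. If $|K_j|\le1$ we take $K_{j+1}=\emptyset$. By induction, for small $\varepsilon$,

$$|K_{j+1}|\le|K_j|\cdot O\big(D(n/A^3+1/A)\big)\le|K_j|\,n^{-\gamma}.$$

Hence $K_T=\emptyset$. The design lists $K_{T-1},\dots,K_1,K_0$, each in its own order. It contains $U_0$ unless the check failed, so it is accurate. By Lemma 5 its cost is $A\cdot\mathrm{polylog}(1/\varepsilon)=O(\varepsilon^{-1/3-\gamma})$. ■

**Corollary 7** *If $m\ge2$ points in the plane can all be labeled with $D$ adaptive requests, then they have a fixed order in which CAL requests $O(((Dm)^{1/3}+D)\log^3m)$ labels for every target.*

**Proof** Apply Lemma 5 repeatedly with $\Delta=0$ and with $A$ a large constant times $(Dm)^{1/3}+D$. Each set $K$ is at most half as large as the previous one. ■

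## 4. A Technique for Assembling Hard Distributions

Our lower bounds start from finitely supported distributions $P_k$, indexed by the sufficiently large powers of two. Each is hard for designs at one accuracy. In this section we combine them into a single distribution that is hard at all small accuracies.

**Definition 8 (Easy family, aligned pair)** *The family $(P_k)$ is **easy** if there is a constant $C$ with the following property. For all $k$ and $\varepsilon\in(0,1/2)$, some query tree of depth $C\log(k/\varepsilon)$ determines the labels of all but $\varepsilon$ of the mass of $P_k$, querying only points of mass at least $(\varepsilon/k)^C$.*

*Call the last coordinate vertical. Two hypotheses are **aligned** if their boundaries are not vertical and their positive classes are both above, or both below, their boundaries.*

**Lemma 9** *Let $d\ge2$, let $(P_k)$ be easy, and let $\gamma>0$. Suppose that for each $k$ we are given finitely many aligned pairs. After an invertible affine map is applied to each $P_k$ and its pairs, the following hold.*

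1. *The supports are disjoint, and the two hypotheses in a pair for $k$ agree on the support of every $P_{k'}$ with $k'\ne k$.*
2. *The mixture $P=\sum_k\pi_kP_k$, with $\pi_k$ proportional to $k^{-\gamma}$, is actively learnable at exponential rate, with $O(\log^2(1/\varepsilon))$ labels.*

**Proof** Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Map the $k$th piece by

$$(X,Y)=(ke_1+\sigma x,\;k^2+2k\sigma x_1+\sigma^2y),$$

where $\sigma=\sigma_k>0$. This map preserves the upward direction, and $Y-|X|^2=\sigma^2(y-|x|^2)$. A boundary $y=\langle a,x\rangle+b$ becomes

$$Y=2kX_1-k^2+\sigma\langle a,X-ke_1\rangle+\sigma^2b.$$

Take $\sigma$ so small that $\sigma|x|$, $|Y-|X|^2|$, $\sigma|a|$ and $\sigma^2|b|$ are at most $0.1$ for all the points and hypotheses of this piece. A point of another piece has $\rho=|X-ke_1|\ge0.9$, so

$$Y-(2kX_1-k^2)\ge\rho^2-0.1>0.1(\rho+1).$$

It therefore lies above all the boundaries for $k$, which proves the first claim.

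For the second claim, discard a tail of pieces of total mass at most $\varepsilon/2$. This leaves $O(\log(1/\varepsilon))$ pieces, each with $k\le\mathrm{poly}(1/\varepsilon)$. Run their query trees with accuracy $\varepsilon/2$ and output a consistent hypothesis. Every queried point has $P$-mass at least $\varepsilon^{O(1)}$, and a polynomial sample contains all such points with probability at least $3/4$. ■

The learner in this proof can also be run on a stream of polynomial length, by waiting for each point it needs.

## 5. Lower Bounds on Label Complexity

We say that a list *touches* a set if it contains a point of that set.

### 5.1 Linear Separators in $\mathbb R^2$

A $k\times k^2$ grid has order $k^3$ lines with $k$ points each. This is the standard extremal example for point-line incidences (Elekes, 2002). We bend the grid so that each line becomes a convex chain, and give each chain a private block of points that makes it easy to label. These blocks again form a bent grid, of much smaller mass, and the construction repeats. An adaptive learner needs only one level above the level it wants to label. A design has to begin at some level, and it pays about $k$ labels there.

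The adaptive learner uses the slab method of Dobkin and Lipton (1976), in the following dual form. A *chord* of a planar set is a line through two of its points with different abscissas.

**Lemma 10** *Let $Z$ be a finite set to the right of the line $x=x_0$. Suppose we know the labels of all the points where chords of $Z$ meet this line. Then $O(\log(2|Z|))$ requests in $Z$ determine all its labels.*

**Proof** Write the target as the sign of $w_0+w_1(x-x_0)+w_2y$, with $w$ generic. On $Z$ it is a threshold function of $\phi(x,y)=(w_0+w_2y)/(x-x_0)$. For two points whose chord passes through $(x_0,y_0)$,

$$\phi(x,y)-\phi(x',y')=(w_0+w_2y_0)\left(\frac1{x-x_0}-\frac1{x'-x_0}\right),$$

and the sign of this quantity is known. Two points with the same abscissa are ordered by the sign of $w_2$. So there are at most two candidates for the order of $Z$ under $\phi$. Run a binary search for each, and if the resulting labelings differ, request a point where they do. ■

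**The construction.** Let $J=\log_2k$, and fix a transcendental $\omega\in(0,1/2)$. For $0\le j\le J$ put

$$\kappa_j=\tau^{J+1-j},\qquad I_j=\{1,\dots,k\}\times\{0,\dots,(J-j)k^2\},$$

and let $I_{J+1}=\emptyset$. Limits below refer to $\tau\to0$ with $k$ fixed. Only finitely many conditions are involved, so one small $\tau$ satisfies them all.

We use $J+1$ affine coordinate systems, called *frames*. Frame $0$ is the standard one. The point $(x,y)$ of frame $j+1$ is the point

$$(\omega+\kappa_{j+1}x,\;\omega x+y)\tag{2}$$

of frame $j$.

*Level $j$* consists of *blocks* of points, indexed by $I_j$. Block $(x,y)$ of level $0$ is the single point $(x,y+\kappa_0x^2)$.

Given level $j$, we work in frame $j$. For $g=(a,b)\in I_{j+1}$, let $\ell_g$ be the line $y=ax+b$. The *members* of $g$ are the $k$ blocks $(x,ax+b)$ of level $j$. A chord of level $j$ *belongs to $g$* if it joins points of two members of $g$. Block $g$ of level $j+1$ consists of the points where the chords belonging to $g$ meet the line $x=\omega+\kappa_{j+1}a$.

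By induction, every point of block $(x,y)$ of level $j$ has, in frame $j$, the form

$$\big(x,\;y+\kappa_j(x^2+o(1))\big).\tag{3}$$

Indeed, the coefficients of a chord belonging to $g$ are within $O(\kappa_j)$ of those of $\ell_g$. By (2), the resulting point is $(a,\,b+\kappa_{j+1}a^2+O(\kappa_j))$ in frame $j+1$, and $\kappa_j=o(\kappa_{j+1})$.

We also add a set $Y_j$ of *helpers* on the line $x=2\omega$ of frame $j$. Since $\omega$ is irrational, distinct chords of the grid $I_0$ meet $x=2\omega$ at distinct heights. Let $\rho>0$ be rational and less than half the smallest gap between these heights. The *window* of $g\in I_{j+1}$ is the interval of radius $\rho$ around the crossing of $\ell_g$. By (3), a chord of level $j$ passes through this window if and only if it belongs to $g$. The set $Y_j$ consists of the endpoints of all windows, together with the crossings of all level-$j$ chords that belong to no $g$.

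Finally, let $Z_0$ be level $0$. For $0\le j\le J$, let $Z_{j+1}$ be the union of $Y_j$ and level $j+1$. Put $n=|I_0|=k(Jk^2+1)$. Each pair of points in level $j$ creates at most one point of $Z_{j+1}$, and each window creates two, so induction gives $|Z_j|\le n^{2^j}$.

The distribution $P_k$ gives mass $n^{-2^{j+1}}$ to each point of $Z_j$ for $j\ge1$. It spreads the remaining mass, which is at least $1/2$, uniformly on $Z_0$. Thus

$$P_k(Z_j)\le n^{-2^j}\qquad(j\ge1).\tag{4}$$

The limits computed in the proof of Lemma 12 show that the sets $Z_j$ are disjoint.

**Lemma 11** *The family $(P_k)$ is easy.*

**Proof** To label level $j$, first label the collinear set $Y_j$. At most one window has endpoints with different labels. If there is one, call it the window of $g$. Every other window is monochromatic. We therefore know the label at the crossing of every chord that does not belong to $g$, and Lemma 10 labels all points of the level outside the members of $g$.

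Next, label the collinear block $g$. It contains the crossings of all chords of its members with one vertical line to their left. So Lemma 10 labels the members as well. Since $Y_{j-1}$ is collinear, all of $Z_j$ is labeled with $O(2^j\log n)$ requests in $Z_j\cup Z_{j+1}$.

Do this for every $j$ with $n^{2^j}\le M=\max\{n,2/\varepsilon\}$. This takes $O(\log M)$ requests, all at points of mass at least $M^{-4}$. By (4), the remaining mass is at most $2/M\le\varepsilon$. ■

**Lemma 12** *For each block $g$ of level $j+1$ there is a hypothesis $h_g$, and for each member $p$ of $g$ there is a hypothesis $h_{g,p}$ aligned with $h_g$, with the following property. The two disagree on all of $p$ and agree on the support of $P_k$ outside $p\cup g$.*

**Proof** Work in frame $j$. Let $g=(a,b)$, and let $x_p$ be the abscissa of $p$. The positive classes of $h_g$ and $h_{g,p}$ are, respectively,

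$$y\le ax+b\qquad\text{and}\qquad y\le ax+b+\kappa_j\big(2x_px-x_p^2+\tfrac12\big).$$

The pair is aligned because (2) preserves the upward direction. By (3), $h_g$ is negative on all members. A member point with abscissa $x$ lies at height $\kappa_j((x-x_p)^2-\frac12+o(1))$ above the second boundary. So $h_{g,p}$ is positive on $p$ and on no other member.

Both boundaries converge to $\ell_g$. We check that all remaining points stay away from this line.

- The other blocks of level $j$, and the helpers $Y_j$, converge to points off $\ell_g$ by construction.
- A block $(a',b')\ne g$ of level $j+1$ converges to $(\omega,a'\omega+b')$, which is off $\ell_g$.
- Consider a point of a level above $j+1$, or of $Y_i$ with $i>j$. By repeated use of (2), it converges to $(\omega,f(\omega))$, where $f$ is a rational quadratic with positive leading coefficient. This point is off $\ell_g$ because $\omega$ is transcendental.
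- Consider a point of level $i$ or of $Y_i$, with $i<j$. Its abscissa in frame $i$ is at least $2\omega$. Inverting (2) shows that in frame $i+1$ it has $x\to+\infty$ and $y/x\to-\omega$, and the same then holds in every later frame. Since $a\ge1$, it lies below both boundaries. ■

**Theorem 13 (Lower bound in the plane)** *For every $\gamma>0$ there is a distribution on $\mathbb R^2$, actively learnable at exponential rate, for which every accurate polynomial design has cost $\Omega(\varepsilon^{-1/3+\gamma})$.*

**Proof** Let $P$ be given by Lemma 9, applied to the pairs of Lemma 12. For small $\varepsilon$, take the largest $k$ with $\varepsilon<\pi_k/(2n)$. Then $k\ge\varepsilon^{-1/(3+\gamma)}/\mathrm{polylog}(1/\varepsilon)$, and each level-$0$ point of $P_k$ has $P$-mass more than $\varepsilon$.

Fix a block $g_J$ of level $J$. Independently of the design, let $g_{j-1}$ be a uniformly random member of $g_j$, for $j=J,\dots,1$.

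By (4), level $J$ has mass at most $n^{-k}$. So a polynomial design touches $g_J$ with probability at most $1/10$. On the other hand, if it touches neither $g_1$ nor $g_0$, then $h_{g_1,g_0}$ is consistent with the target $h_{g_1}$ and has error more than $\varepsilon$. By accuracy this also has probability at most $1/10$.

With probability at least $4/5$, therefore, there is an index $j$ such that $g_j$ is untouched and $g_{j-1}$ is touched. Some fixed $j$ has this property with probability at least $4/(5J)$.

Suppose that $g$ is untouched and the target is $h_g$. For each member $p$, the hypothesis $h_{g,p}$ stays in the version space until the first point of $p$ arrives. Thus CAL requests a label in every touched member. For the random target $h_{g_j}$, the expected number of requests is at least $4k/(5J)=\Omega(\varepsilon^{-1/3+\gamma})$. ■

### 5.2 Linear Separators in $\mathbb R^3$

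In three dimensions a whole family of planes contains a given segment. If the segment is slightly bent, each of these planes sees it as a convex chain. The points that help to label the chain lie where the plane crosses other segments, and they change as the plane turns. To be ready for all the planes, a design must first cover much of the other segments. But those segments are bent too.

**The construction.** We work with vectors $x\in\mathbb R^4$, labeled by the sign of $\langle w,x\rangle$. Choose segments $S_i=\{u_i+sv_i:0\le s\le1\}$, for $i=1,\dots,N$, with two properties.

- **(G1)** The subspaces $E_i=\mathrm{span}(u_i,v_i)$ are two-dimensional, and $E_i\cap E_j=\{0\}$ for $i\ne j$.
- **(G2)** For each unit vector $w$ there are three segments on which $\langle w,\cdot\rangle$ is at most $-1/2$ at one end and at least $1/2$ at the other. Moreover, any three points, one from each of these segments, form a $3\times4$ matrix whose singular values are at least $1/2$.

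To obtain them, take a $1/4$-net of the unit sphere. For each $w_0$ in the net, choose an orthonormal basis $f_1,f_2,f_3$ of $w_0^\perp$ and include the three segments $[f_l-w_0,f_l+w_0]$. Then (G2) holds with room to spare, and a small generic perturbation gives (G1).

Complete each pair to a basis $u_i,v_i,p_i,q_i$, with dual basis $u_i^*,v_i^*,p_i^*,q_i^*$. Fix a vector $e$ outside all the $E_i$. All constants below depend only on these choices, and $k$ is large.

Bend the $i$th segment into the curve

$$\Gamma_i(s)=u_i+sv_i+\tfrac1k(s^2p_i+s^3q_i).$$

*Chain $i$* is the polygonal path with vertices $\Gamma_i(0),\Gamma_i(1/k),\dots,\Gamma_i(1)$. Divide each of its $k$ edges into $k^4$ equal parts. Let $P_k$ be uniform on the resulting $N(k^5+1)$ vectors. When counting touched edges, we assign each vertex to just one of its edges.

For large $k$, no two of these vectors are parallel and none is parallel to $e$. Choose a linear isomorphism that sends $e$ to $(0,0,1,0)$ and gives each of them a nonzero last coordinate. Dividing by that coordinate yields points of $\mathbb R^3$. This flips the labels of a known set of points, which does not affect agreement between hypotheses. Two hypotheses are aligned if they have the same nonzero sign at $e$.

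**Lemma 14** *All labels of $P_k$ can be determined with $O(\log k)$ requests. In particular, $(P_k)$ is easy.*

**Proof** Let the target be a unit vector $w$. Request the endpoints of all chains. On each chain whose endpoints have different labels, use binary search to find two consecutive points with different labels. They are $O(k^{-5})$ apart.

Let $\hat w$ be any unit vector consistent with the answers. The chains are within $O(1/k)$ of the segments. So by (G2), both $w$ and $\hat w$ have inner product $O(k^{-5})$ with three vectors whose singular values are bounded below. Each is therefore within $O(k^{-5})$ of one of the two unit normals of these vectors. They have the same sign at an endpoint where $|\langle w,\cdot\rangle|\ge1/4$, so $|w-\hat w|=O(k^{-5})$. This determines the label of every vertex $x$, except possibly some with $|\langle w,x\rangle|=O(k^{-5})$.

The function $\langle w,\Gamma_i(s)\rangle$ is a polynomial of degree at most three, and one of its coefficients is $\Omega(1/k)$ in absolute value. If it were $O(k^{-5})$ at four vertices, Lagrange interpolation would make all its coefficients $O(k^{-2})$. Hence at most three vertices of each chain are undetermined, and we request them.

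The polynomial changes sign at most three times. So at most three edges of each chain have endpoints with different labels, and we label these edges by binary search. All other edges are monochromatic. ■

**Lemma 15** *For each chain $i$ and each $z\in\{1/k,2/k,\dots,1\}$ there are hypotheses $h_{i,z}$ and $h_{i,z,1},\dots,h_{i,z,k}$ with the following properties.*

1. *On chain $i$, the hypotheses $h_{i,z}$ and $h_{i,z,t}$ disagree on all of edge $t$, and agree outside edges $t-1,t,t+1$.*
2. *Let $X$ be an edge of another chain, or the set $\{e\}$. For all but $O(1)$ values of $z$, these $k+1$ hypotheses have the same nonzero sign at each point of $X$.*

**Proof** Put $w_z=p_i^*+zq_i^*$ and $f_z(s)=s^2+zs^3$. For an affine function $\lambda(s)=\lambda_0+\lambda_1s$, the vector $w=w_z-\frac1k(\lambda_0u_i^*+\lambda_1v_i^*)$ satisfies

$$\langle w,\Gamma_i(s)\rangle=\tfrac1k\big(f_z(s)-\lambda(s)\big).$$

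For $h_{i,z}$ take $\lambda=-1$, so that the whole chain is positive. For $h_{i,z,t}$ take the affine function that equals $f_z$ at $(t-1)/k$ and $t/k$, plus a tiny positive constant. Since $f_z$ is strictly convex on $[0,1]$, exactly these two vertices are negative. This proves the first property.

The coefficients of $\lambda$ are bounded, so all these vectors are within $O(1/k)$ of $w_z$. The set $X$ lies within $O(1/k)$ of a point $x_0$, which is either $e$ or a point of some $S_j$ with $j\ne i$. The second property can thus fail only if

$$|\langle p_i^*,x_0\rangle+z\langle q_i^*,x_0\rangle|=O(1/k).$$

By (G1) and compactness, $x_0$ is bounded away from $E_i$. So the vector of the two coefficients on the left has norm bounded below. The values $z\in[0,1]$ satisfying this condition lie in an interval of length $O(1/k)$. ■

**Theorem 16 (Lower bound in three dimensions)** *For every $d\ge3$ and $\gamma>0$ there is a discrete distribution $P$ on $\mathbb R^d$, actively learnable at exponential rate with $O(\log^2(1/\varepsilon))$ labels, for which every accurate design has cost $\Omega(\varepsilon^{-1+\gamma})$. This holds even if the design may output any random finite list of atoms of $P$.*

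**Proof** It suffices to treat $d=3$, since we can embed $\mathbb R^3$ in $\mathbb R^d$. Apply Lemma 9 to the aligned pairs among the $(h_{i,z},h_{i,z,t})$. For small $\varepsilon$, take the largest $k$ with $\varepsilon<\pi_k/(Nk)$. Then $k=\Omega(\varepsilon^{-1/(1+\gamma)})$, and every closed edge of $P_k$ has $P$-mass more than $\varepsilon$.

Let $a=\lfloor ck\rfloor$ for a small constant $c>0$. Call the list *long* if it touches at least $a$ edges of some chain. In that case let $\Lambda$ be the shortest prefix that does so, and let $i$ be that chain. Otherwise let $\Lambda$ be the whole list and let $i=1$.

In both cases $\Lambda$ touches at most $Na$ edges. Call $z$ *good* if the second property of Lemma 15 holds for $\{e\}$ and for all edges of the other chains that $\Lambda$ touches. For small $c$, at least half of the values of $z$ are good. For good $z$, Lemmas 9 and 15 show that $h_{i,z,t}$ agrees with $h_{i,z}$ on all of $\Lambda$ outside edges $t-1,t,t+1$ of chain $i$.

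Suppose the list is not long. Then three consecutive edges of chain $1$ are untouched. For every good $z$, some $h_{1,z,t}$ is consistent with the target $h_{1,z}$ and has error more than $\varepsilon$. Averaging over $z$ and using accuracy, we see that the list is long with probability at least $4/5$.

Suppose the list is long, $z$ is good, and the target is $h_{i,z}$. For each edge $t$ of chain $i$ touched by $\Lambda$, CAL requests a label in one of the edges $t-1,t,t+1$. Otherwise $h_{i,z,t}$ would still be in the version space when a point of edge $t$ arrives, and that point would be requested. Hence CAL makes at least $a/3$ requests.

For a target chosen uniformly among all the $h_{i,z}$, the expected number of requests is therefore at least

$$\frac45\cdot\frac1{2N}\cdot\frac a3=\Omega(k)=\Omega(\varepsilon^{-1+\gamma}).\qquad■$$

## 6. Relation to Existing Label Complexity Measures

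For a distribution $Q$, let $B_Q(h,r)$ be the set of hypotheses within distance $r$ of $h$. The target-independent disagreement coefficient is

$$\theta_Q(r)=\max\Big\{1,\ \sup_h\sup_{r'>r}\frac{Q(DIS(B_Q(h,r')))}{r'}\Big\}.$$

One might try to explain an exponential speedup under $P$ by finding a reweighting $Q$ with a small coefficient. Theorem 16 shows that this can be impossible.

**Corollary 17** *Let $P$ be the distribution of Theorem 16. Let $Q$ be any distribution on its atoms, possibly depending on $\varepsilon$. Let $r\in(0,1/2)$ be such that hypotheses within $Q$-distance $r$ are within $P$-distance $\varepsilon$. Then*

$$\theta_Q(r)=\Omega\big(\varepsilon^{-1+\gamma}/\log^2(1/r)\big).$$

**Proof** A list of $m=O(r^{-1}\log(1/r))$ independent draws from $Q$ is accurate. The coverage bound of El-Yaniv and Wiener (2012, Theorem 34) states that after $i$ draws, with probability at least $1-\delta$, the rejected mass is at most $\theta_Q(r)\max\{O(\log(2i/\delta)/i),\,r\}$. Taking $\delta=1/i$ and summing over $i\le m$ bounds the cost by $O(\theta_Q(r)\log^2(1/r))$. Now apply Theorem 16. ■

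In particular, every reweighting with $Q\ge\varepsilon^{O(1)}P$ has a polynomially large disagreement coefficient at some scale $r=\varepsilon^{O(1)}$. Nor does any such reweighting have a fast target-independent coverage bound, because summing that bound would give a design of polylogarithmic cost.

## 7. Concluding Remarks

For linear classifiers, the worst-case exponent of the reduction to perfect selective classification is $0$, $1/3$ or $1$, according as the dimension is one, two, or at least three. In the plane, version spaces with many facets are scarce, so the points that resolve all of them can be listed in advance. In three dimensions, the points that resolve one target form a convex chain for another, and no fixed order serves all targets.

The two lower bounds differ in robustness. Theorem 16 places no limit on the unlabeled data. Its proof also applies if CAL stops as soon as all consistent hypotheses are accurate, since an inaccurate one survives throughout the prefix $\Lambda$. Theorem 13 uses both the limit on unlabeled data and the convention, inherited from the original reduction, that CAL scans the entire list. We have not determined the planar exponent when either restriction is removed, although Theorem 6 shows that it is at most $1/3$.

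It would also be interesting to know how often a design must be revised, in response to labels, before it recovers every exponential speedup.
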